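# Learning from Noisy Complementary Labels without the Zero-Risk Assumption: A Sharp Threshold for Robust Loss Functions

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Robust loss functions are a standard remedy when the transition matrix of complementary labels is misspecified. For general misspecification, however, their guarantees assume that the model contains a classifier with zero risk. In this paper, we remove this assumption and compare the best loss with the best possible learner. Suppose that some learner guarantees a risk within a factor α of the optimum. If α < 3/2, a loss guarantees the factor 1 + O((α−1)/(3−2α)), for any number of classes and any convex uncertainty about the rows of the matrix. The threshold and the rate of divergence are both sharp: above 3/2, no loss need have a finite factor. For label contamination, we construct a loss with factor O(α² log K) for every α, where K is the number of classes, at a noise level smaller by a factor O(log K). Noisy complementary labels show that the factor α² log K is optimal.

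***key words:*** *complementary label, label noise, robust loss function, loss correction, agnostic learning*

## 1. Introduction

A complementary label names a class to which an instance does not belong [1], [2]. Learning from such labels usually starts from a transition matrix, which is used to correct the loss [3]. The matrix is assumed or estimated, also in recent work with many classes [4], so annotation errors make it inaccurate.

Ishiguro, Ishida, and Sugiyama [5] addressed this problem by combining backward correction with a weighted version of the symmetric losses of Ghosh et al. [6]. Their first theorem covers a one-parameter family of errors. Their second covers asymmetric errors, but requires a classifier with zero risk, a restriction that they point out. Lin and Lin [7] obtained robustness by estimating the distribution of the observed label and decoding it, and left the non-realizable case for future work.

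This leaves a basic question. *If some method can learn under an uncertain transition matrix and an imperfect model, can a loss function do so too?* We show that the answer changes at the approximation factor 3/2. Below it, losses nearly match all other methods, independently of the number of classes. Above it, they can fail completely. For label contamination, we determine the worst-case factor of the best loss up to constants. Our lower bounds apply to every criterion computed from the joint distribution of predictions and observed labels. These include forward correction with a fitted matrix, the determinant loss [8], and peer losses [9].

Several ideas in the proofs come from elsewhere. The first step of Theorem 1 is the affine-estimator argument of optimal recovery [10]. Theorem 2 builds on the difference between pairwise and joint linear separability [11]. The heat-kernel and entropy method in Appx. B follows work on the localization of electrical flows, which was established by Schild et al. [12] and sharpened by Gurel-Gurevich et al. [13]. We prove the directed version with source terms that is needed here. Theorem 4 uses martingales as obstructions to uniform convexity, as in Pisier [14].

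## 2. Background

In this section, we formulate the learning problem and define the two quantities to be compared.

### 2.1 Ordinary-Label Learning

Let $X$ be an instance and $Y\in[K]:=\{1,\dots,K\}$ its class, where $K\ge2$. Write $\Delta_K$ for the probability simplex in $\mathbb R^K$ and $e_i$ for its vertices. A classifier is a map $f$ from instances to $\Delta_K$, such as a softmax output. Its risk is

$$R(f):=\mathbb E[1-f_Y(X)].$$

This is half of the mean absolute error (MAE) risk. For a deterministic classifier, it is the error rate.

### 2.2 Learning with an Uncertain Transition Matrix

Instead of $Y$, we observe a label $Z\in[M]$. An *uncertainty model* consists of nonempty compact convex sets $C_1,\dots,C_K\subseteq\Delta_M$. A distribution is *admissible* if

$$\mathbb P(Z=\cdot\mid X=x,Y=i)\in C_i\qquad\text{for all }x,i.$$

The noise may therefore depend on the instance.

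The main example starts from a transition matrix $\widehat T$ with rows $t_1,\dots,t_K$. Let $\mathcal Q\subseteq\Delta_M$ be a compact convex set containing these rows. *Contamination at level* $\eta\in[0,1)$ is the model

$$C_i(\eta):=(1-\eta)t_i+\eta\mathcal Q. \tag{1}$$

These sets increase with $\eta$. For $\mathcal Q=\Delta_M$, they allow every label to be flipped arbitrarily with probability at most $\eta$. Complementary labels correspond to $M=K$ and a matrix $\widehat T$ with zero diagonal.

### 2.3 Approximation Factor of Arbitrary Learners

A class distribution $p\in\Delta_K$ is *compatible* with a label distribution $\mu$ if $\mu\in\sum_ip_iC_i$. The compatible pairs form a compact convex set. Let $\alpha^*$ be the least $\alpha\in[1,\infty)$ such that every $\mu$ has a *decoder output* $q\in\Delta_K$ satisfying

$$1-\langle q,p\rangle\le\alpha\,(1-\max_ip_i)\quad\text{for all }p\text{ compatible with }\mu. \tag{2}$$

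If there is no such $\alpha$, put $\alpha^*=\infty$.

No learner can guarantee a factor below $\alpha^*$, even with randomization and unlimited data. Indeed, on a one-point instance space, the data reveal only $\mu$. Conversely, applying (2) to $\mathbb P(Z=\cdot\mid X=x)$ at each $x$ gives at most $\alpha^*$ times the Bayes risk.

Call $p$ and $p'$ *confusable* if they are compatible with the same $\mu$. Adding the two instances of (2) gives

$$2-\|p+p'\|_\infty\le\alpha^*(2-p_i-p'_j)\qquad\text{for all }i,j. \tag{3}$$

### 2.4 Approximation Factor of Loss Functions

For a loss $\ell$, the noisy risk is $\widetilde R(f;\ell):=\mathbb E[\ell(Z,f(X))]$. We say that $\ell$ *has factor* $\Gamma\ge1$ if, for every admissible distribution and all classifiers $f,g$,

$$\widetilde R(f;\ell)\le\widetilde R(g;\ell)\quad\Longrightarrow\quad R(f)\le\Gamma R(g).$$

Equivalently, minimizing the noisy risk over any model gives at most $\Gamma$ times the best risk in that model. Any finite factor implies noise tolerance in the zero-risk case. Let $\alpha_{\rm loss}$ be the infimum of the factors of all losses. Clearly $\alpha^*\le\alpha_{\rm loss}$. Under (1), we write $\alpha^*(\eta)$ and $\alpha_{\rm loss}(\eta)$.

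## 3. Loss Correction without the Zero-Risk Assumption

In this section, we first characterize $\alpha_{\rm loss}$ and then compare it with $\alpha^*$. Finally, we apply the results to noisy complementary labels.

### 3.1 A Necessary and Sufficient Condition

Given $u_1,\dots,u_K\in\mathbb R^M$, consider the bounded nonnegative loss

$$\ell_u(z,v):=\max_ju_j(z)-\sum_iv_iu_i(z).$$

Up to a term independent of $v$, the backward corrected weighted MAE of [5] is the case $u_i(z)=2(\widehat T^{-1})_{zi}/w_i$, where $w_i$ are its weights. We impose the condition

$$\langle u_i-u_j,t\rangle\ge\mathbb 1[j\ne k]-\Gamma\,\mathbb 1[i\ne k]\qquad(i\ne j,\ k\in[K],\ t\in C_k). \tag{4}$$

For the weighted MAE, the constraints with $k=i$ give, up to scale, the matrix condition of [5, Theorem 2]. The other constraints account for the errors of an imperfect model.

Two deterministic classifiers $h,h'$ are *twins* under a distribution if $(h(X),Z)$ and $(h'(X),Z)$ have the same law. The following lemma shows that twins are the only obstruction to a good loss (see Appx. A.1 for its proof).

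**Lemma 1.** *If (4) holds with $\Gamma\ge1$, then for all admissible distributions and all $f,g$,*

$$R(f)\le\Gamma R(g)+\widetilde R(f;\ell_u)-\widetilde R(g;\ell_u). \tag{5}$$

*Moreover,*

$$\alpha_{\rm loss}=\inf\{\Gamma\ge1:\text{(4) is feasible}\}=\sup\frac{R(h')}{R(h)},$$

*where the supremum is over admissible distributions and twins, with $0/0=1$.*

When the $C_i$ are polytopes, an optimal loss is thus found by linear programming. No matrix has to be invertible.

### 3.2 A Sharp Threshold

The next two theorems locate the point at which loss functions stop keeping up with other learners (see Appxs. A.2 and A.3 for their proofs).

**Theorem 1.** *For every uncertainty model with $\alpha^*<3/2$,*

$$\alpha_{\rm loss}\le1+288\,\frac{\alpha^*-1}{3-2\alpha^*}.$$

**Theorem 2.** *For every $\alpha\in(1,3/2]$ and $\varepsilon>0$, there is an uncertainty model consisting of polytopes such that*

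$$\alpha^*\le\alpha+\varepsilon,\qquad\alpha_{\rm loss}\ge1+6\,\frac{\alpha-1}{3-2\alpha}.$$

*For $\alpha=3/2$, a perfect classifier has a twin that is always wrong, and $\alpha_{\rm loss}=\infty$.*

Theorem 1 involves neither $K$ nor a condition number, and its loss tolerates exactly the same uncertainty as the competing learner. Theorem 2 shows that only the numerical constant can be improved.

### 3.3 Label Contamination above the Threshold

Under (1), a good loss exists for every finite $\alpha^*$ once the noise level is reduced logarithmically. This loss is also statistically efficient.

To state this, fix $\alpha\ge\alpha^*(\eta)$. Consider rules that observe independent labels from $\mu$. Require the output to be $i$ with probability at least $3/4$ whenever $\mu$ is compatible, at level $\eta$, with some $p$ having $p_i\ge1-1/(16\alpha)$. Let $n$ be the least number of labels for which such a rule exists. Appx. A.4 shows that $n$ is finite, and that any learner guaranteeing expected risk $\alpha\min_gR(g)+1/8$ needs at least $n$ samples. It also proves the following theorem.

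**Theorem 3.** *Let $\alpha^*(\eta)\le\alpha<\infty$, $\Lambda:=\ln(2K)$, and $\eta':=\eta/(32\Lambda)$. Some loss $\ell_u$ satisfies (4) at level $\eta'$ with*

$$\Gamma=O(\alpha^2\Lambda).$$

*For any finite model $\mathcal F$, its empirical minimizer $\widehat f$ on $N$ independent samples at level $\eta'$ satisfies, with probability at least $1-\delta$,*

$$R(\widehat f)\le(2\Gamma+1)\min_{g\in\mathcal F}R(g)+O\!\left(\alpha^4\Lambda^2\,\frac{n\ln(|\mathcal F|/\delta)}{N}\right).$$

*The implied constants are absolute.*

### 3.4 Learning from Noisy Complementary Labels

The factor in Theorem 3 is unavoidable even for an invertible complementary matrix. The only noise needed is that the labeler occasionally names the true class (see Appx. A.5 for the proof).

**Theorem 4.** *Let $B\ge2$ and $m,r\ge1$ be integers, let $\eta=1/(8Bm)$, and let $0<\eta'\le\eta$. There is an invertible $K\times K$ transition matrix with zero diagonal and $K\le2mB^r$ such that, for $\mathcal Q=\Delta_K$,*

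$$\alpha_{\rm loss}(\eta')\ge rm^2.$$

*The bound is witnessed by class-dependent noise. In addition:*

*(i) If $B=2$, then $\alpha^*(\eta)\le8m$.*

*(ii) If $m=1$, then $\alpha^*(\eta)\le3/2+o(1)$ as $B\to\infty$, uniformly in $r$.*

Let $\Gamma(\alpha,K)$ be the supremum of $\alpha_{\rm loss}(\eta/(32\ln 2K))$ over all complementary matrices with at most $K$ classes and all contamination models with $\alpha^*(\eta)\le\alpha$.

**Corollary 1** (Noisy complementary-label learning)**.**

*(i) For fixed $\alpha<3/2$, $\Gamma(\alpha,K)$ is bounded as $K\to\infty$.*

*(ii) For fixed $\alpha>3/2$, $\Gamma(\alpha,K)=\Theta(\log K)$.*

*(iii) Uniformly for $8\le\alpha\le\sqrt K$, $\Gamma(\alpha,K)=\Theta(\alpha^2\log K)$.*

The upper bounds follow from Theorems 1 and 3. For the lower bound in (ii), use Theorem 4 with $m=1$ and a sufficiently large fixed $B$. For (iii), use $B=2$, $m=\lfloor\alpha/8\rfloor$, and $r=\lfloor\log_2(K/(2m))\rfloor$.

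## 4. Conclusion

We compared robust losses with arbitrary learners when both the transition matrix and the model may be inaccurate. Losses are nearly optimal below the approximation factor 3/2, and this threshold is sharp. For contaminated complementary labels, at a logarithmically reduced noise level, their worst-case factor for large $\alpha$ is of order $\alpha^2\log K$.

These results concern risk minimizers over arbitrary models. They do not address the cost of optimization, and a model that can fit $\mathbb P(Z\mid X)$ can avoid the lower bounds by decoding. We do not settle the case $\alpha^*=3/2$, and the optimality claim for Theorem 3 concerns only its approximation factor.

## Appendix A: Proofs

We use the minimax theorem in the following form [15]. For a continuous function that is affine in each of two arguments, infimum and supremum can be exchanged if both domains are convex and one is compact.

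### A.1 Proof of Lemma 1

*Proof.* Since $\Gamma\ge1$, inequality (4) also holds for $i=j$. Given $X$, draw $I\sim g(X)$ and $J\sim f(X)$, independently of each other and of $(Y,Z)$. Then

$$\widetilde R(f;\ell_u)-\widetilde R(g;\ell_u)=\mathbb E[u_I(Z)-u_J(Z)].$$

Conditioning on $(X,Y,I,J)$ and applying (4) gives (5). Hence $\alpha_{\rm loss}$ is at most the stated infimum.

Let $\Gamma_0$ be the supremum over twins. Twins have the same noisy risk under every loss, so $\alpha_{\rm loss}\ge\Gamma_0$. If a loss requires outputs in the interior of $\Delta_K$, replace each output $e_i$ by the same nearby point in both twins and take a limit.

It remains to show that (4) is feasible for every $\Gamma>\Gamma_0$. Consider the laws of $(I,J,Y,Z)$ with $I\ne J$ that are admissible for the instance $X=(I,J)$. They form a compact convex set. Define the payoff

$$\mathbb E[u_I(Z)-u_J(Z)]+\Gamma\,\mathbb P(I\ne Y)-\mathbb P(J\ne Y).$$

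Its supremum over $u$ is infinite unless $I$ and $J$ are twins. If they are twins, then $\mathbb P(J\ne Y)\le\Gamma_0\mathbb P(I\ne Y)$. These two probabilities sum to at least one, so the payoff is at least $(\Gamma-\Gamma_0)/(1+\Gamma_0)>0$. By minimax, some $u$ has positive payoff against every law. Laws with fixed $(I,J,Y)$ give (4). □

### A.2 Proof of Theorem 1

*Proof.* Write $\alpha=\alpha^*$ and $\beta=\alpha-1$. Let $\theta_i$ be the maximum of $p_i-p_i'$ over confusable pairs, and put $\theta=\max_{i\ne j}(\theta_i+\theta_j)/2$.

*Step 1: constructing the loss.* Fix $\varepsilon>0$. The compact convex set of points $(\mu,p_i)$ from compatible pairs is disjoint from its translate by $(0,\theta_i+\varepsilon)$. A strictly separating functional has a nonzero last coefficient. Dividing by this coefficient shows that $p_i$ minus a linear function of $\mu$ has oscillation less than $\theta_i+\varepsilon$. Constants are linear on $\Delta_M$, so there is $u_i$ with

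$$|\langle u_i,\mu\rangle-p_i|\le(\theta_i+\varepsilon)/2$$

for all compatible pairs. Put $\theta'=\theta+\varepsilon$. For $i\ne j$ and $t\in C_k$,

$$\begin{aligned}\langle u_i-u_j,t\rangle&\ge\mathbb 1[j\ne k]-\mathbb 1[i\ne k]-\theta'\\&\ge(1-\theta')\mathbb 1[j\ne k]-(1+\theta')\mathbb 1[i\ne k],\end{aligned}$$

because at least one indicator equals one. If $\theta<1$, rescaling $u$ and letting $\varepsilon\to0$ gives

$$\alpha_{\rm loss}-1\le\frac{2\theta}{1-\theta}. \tag{A·1}$$

*Step 2: a bound for small $\beta$.* Let $p,p'$ attain $\theta_i$, and choose $j\ne i$ with $p_j\le p'_j$. Add

$$\Big(1-\frac{p_i+p_i'}2\Big)e_i+\Big(1-\frac{p_j+p_j'}2\Big)e_j$$

to both vectors. The resulting vectors have the same total mass $S\le3$ and are confusable after division by $S$. Their sum has largest coordinate $2$. The first has $i$th coordinate $1+\theta_i/2$, and the second has $j$th coordinate at least $1$. By (3),

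$$2S-2\le\alpha(2S-2-\theta_i/2).$$

Therefore

$$\theta_i\le8\beta/\alpha. \tag{A·2}$$

*Step 3: two classes cannot both be very ambiguous.* Fix $i\ne j$, and put $x=1-\theta_i$, $y=1-\theta_j$, and $s=x+y$. We claim that

$$s\ge\min\Big\{\frac1{12},\ \frac25(3-2\alpha)\Big\}. \tag{A·3}$$

Assume $s<1/12$. Let $p,p'$ attain $\theta_i$, so that $p_i\ge1-x$ and $p_i'\le x$. Let $q$ be their common decoder output. Then

$$p_i(1-q_i)\le1-\langle q,p\rangle\le\alpha(1-p_i),$$

which gives $1-q_i\le3/22$. Hence $\langle q,p'\rangle\le1/12+3/22<1/4$. Applying (2) to $p'$ yields $\max_kp_k'\le1/2$. Likewise, there are confusable $v,v'$ with $v_j\ge1-y$, $v_j'\le y$, and $\max_kv_k'\le1/2$.

The vectors $(p+v')/2$ and $(p'+v)/2$ are confusable. Put $b=v_i'+p_j'$. By the preceding bounds, every coordinate of their sum is at most $(1+s+b)/2$. Inequality (3) now gives

$$3-s-b\le\alpha(2+s-b).$$

Thus $3-2\alpha\le(1+\alpha)s\le5s/2$, proving (A·3).

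*Step 4: conclusion.* If $\beta\le1/8$, then (A·1) and (A·2) give

$$\alpha_{\rm loss}-1\le\frac{16\beta}{1-7\beta}\le128\beta.$$

If $\beta>1/8$, then $3-2\alpha<3/4$, and (A·1) and (A·3) give

$$\alpha_{\rm loss}-1\le\max\Big\{48,\frac{10}{3-2\alpha}\Big\}\le\frac{36}{3-2\alpha}\le\frac{288\beta}{3-2\alpha}.\qquad\square$$

### A.3 Proof of Theorem 2

*Proof.* Put $\theta=3(\alpha-1)/\alpha\in(0,1]$, $a=(1+\theta)/2$, and $a'=1-a$. Let $B$ be a large integer.

*Step 1: the model.* The classes are the pairs $(g,v)\in\mathbb Z_3\times[B]$. Draw an edge from each class $(g,v)$ to each class $(g+1,v')$. The labels are the pairs $(z,\omega)\in[B]^3\times\{0,1\}^3$.

For an edge $e$ from $(g,v)$ to $(g+1,v')$ and a bit $b$, define a label distribution $t_{e,b}$ as follows. Set $z_g=v$, $z_{g+1}=v'$, and $\omega_g=b$. Independently, draw $z_{g+2}$ uniformly and the other two bits from Bernoulli$(a)$. Assign $t_{e,1}$ to the tail of $e$ and $t_{e,0}$ to its head. Let $C_i$ be the convex hull of the distributions assigned to class $i$.

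*Step 2: the twins.* Let $X=e$ be a uniform edge and draw $b\sim$ Bernoulli$(a)$. Draw $Z\sim t_{e,b}$, and let $Y$ be the class to which $t_{e,b}$ is assigned. Let $h$ return the tail of $e$ and $h'$ its head.

Both predictions are uniform. Given that either one equals $(g,v)$, we have $z_g=v$, and the remaining coordinates are independent, uniform for $z$ and Bernoulli$(a)$ for $\omega$. Thus $h,h'$ are twins, with $R(h)=a'$ and $R(h')=a$. Their ratio is $1+6(\alpha-1)/(3-2\alpha)$.

It remains to prove $\alpha^*\le\alpha+O(1/B)$, where the constant may depend on $\theta$.

*Step 3: what the labels determine.* Fix $\mu$. Each compatible $p$ arises from a representation $\mu=\sum w_{e,b}t_{e,b}$, with $p_i$ the total weight assigned to $i$. For $e$ from $(g,v)$ to $(g+1,v')$,

$$\mathbb E_\mu\big[\mathbb 1[z_g=v,z_{g+1}=v'](\omega_g-a)\big]=a'w_{e,1}-aw_{e,0}.$$

Between two representations, $(w_{e,1},w_{e,0})$ therefore changes by $x_e(a,a')$ for some real $x_e$.

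The probability $\mu(z_g=v,z_{g+1}=v')$ exceeds the total weight of $e$ by a number in $[0,1/B]$. Likewise, $\mu(z_g=v)$ exceeds the total weight of the edges at $i=(g,v)$ by a number in $[0,1/B]$. Hence

$$|x_e|\le1/B,\qquad\Big|\sum_{e\ni i}x_e\Big|\le1/B. \tag{A·4}$$

Put $\delta=\theta/6$, $H=\{(g,v):\mu(z_g=v)\ge\delta\}$, and $\kappa=(|H|+1)/B$. Then $|H|\le3/\delta$, and $p_i<\delta$ for every compatible $p$ and every $i\notin H$.

For $i\in H$, let $b_i$ be $p_i$ plus the weight on edges at $i$ that is assigned to classes outside $H$. In each representation, $\sum_{i\in H}b_i\le1$. Equivalently, $b_i$ is the weight of all edges at $i$, minus the part assigned to other classes in $H$. By (A·4), it changes by at most $\kappa$ between representations.

Let $\underline p_i$ and $\overline p_i$ be the minimum and maximum compatible values of $p_i$. Pass from a minimizing representation to a maximizing one. Put $\xi=-\sum x_e$, summing over the edges that enter $i$ from outside $H$. By (A·4),

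$$\overline p_i-\underline p_i=a\sum_{e\text{ out of }i}x_e+a'\sum_{e\text{ into }i}x_e\le\theta\xi+\kappa.$$

The new weights are nonnegative, so the minimizing representation has $\underline p_i\ge a'\xi$ and $b_i\ge\underline p_i+a\xi$. Consequently, any numbers $0\le s_i\le(\overline p_i-\underline p_i-\kappa)_+/\theta$ satisfy

$$a's_i\le\underline p_i,\qquad\sum_{i\in H}(\underline p_i+as_i)\le1+|H|\kappa. \tag{A·5}$$

*Step 4: an inequality.* Take such numbers $s_i$ and a probability vector $\lambda$ on $H$. Put $A_i=\underline p_i+\lambda_i\theta s_i$ and $A=\max_iA_i$. We claim that

$$\sum_i\lambda_i(\underline p_i+\theta s_i)-A\le\frac\theta3\Big(\sum_i(\underline p_i+as_i)-A\Big). \tag{A·6}$$

Write $c(x)=a'+\theta x$ and $\phi(x)=1-3x(1-x)$. After rearranging and using $\theta\le1$, it suffices to prove

$$\sum_i\Big[A_i+\big(\phi(\lambda_i)-c(\lambda_i)\big)s_i+3\lambda_i(A-A_i)\Big]\ge A.$$

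Terms with $\lambda_i=0$ are nonnegative. Each other term is affine in $(A_i,s_i)$, which by (A·5) lies in the triangle $0\le c(\lambda_i)s_i\le A_i\le A$. Checking its vertices bounds the term below by $A\psi(\lambda_i)$, where

$$\psi(x)=\min\{3x,\ 1,\ \phi(x)/c(x)\},\qquad\psi(0)=0.$$

On $(0,1/2]$, the ratio $\psi(x)/x$ is nonincreasing, and $\psi(1/2)=1/2$. If all $\lambda_i\le1/2$, this gives $\sum_i\psi(\lambda_i)\ge1$.

Otherwise, let $x>1/2$ be the largest weight. The same monotonicity bounds the sum below by $\psi(x)+\psi(1-x)$. We may assume that neither term equals one, so $\psi(x)=\phi(x)/c(x)\ge\phi(x)$. If $\psi(1-x)=3(1-x)$, the sum is at least $1+3(1-x)^2$. In the remaining case, it equals

$$\frac{\phi(x)}{c(x)}+\frac{\phi(x)}{1-c(x)}\ge4\phi(x)\ge1.$$

This proves (A·6).

*Step 5: the decoder.* Take $B$ large enough that $\kappa\le\delta$. Since $\alpha=1/(1-2\delta)$, every output satisfies (2) for vectors $p$ with $\max_kp_k\le2\delta$.

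Suppose first that $\overline p_i>1-\delta$ for some $i$. The bounds on the $b_k$ give $p_k\le2\delta$ for every compatible $p$ and every $k\ne i$. The output $e_i$ then satisfies (2), because either $i$ is optimal or $\max_kp_k\le2\delta$.

Otherwise, $1-\max_kp_k\ge\delta$ for all compatible $p$. By minimax, it suffices to consider an arbitrary prior on the compatible vectors with $\max_kp_k\ge\delta$, and to show

$$1-\max_i\mathbb Ep_i\le(\alpha+O(1/B))\,\mathbb E[1-\max_kp_k].$$

Break ties in a fixed order, and let $\lambda_i$ be the prior probability that $i$ is the largest coordinate. Then $\lambda$ is supported on $H$. Let $y_i$ be the conditional mean of $p_i$ on this event, with $y_i=\underline p_i$ if $\lambda_i=0$. Set $s_i=(y_i-\underline p_i-\kappa)_+/\theta$. Then $\mathbb Ep_i\ge A_i$. By (A·5) and (A·6),

$$\mathbb E\max_kp_k=\sum_i\lambda_iy_i\le A+\frac\theta3(1-A)+(|H|+1)\kappa.$$

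Since $1-\theta/3=1/\alpha$, we obtain

$$1-\max_i\mathbb Ep_i\le1-A\le\alpha\Big(1+\frac{(|H|+1)\kappa}{\delta}\Big)\mathbb E[1-\max_kp_k].$$

The factor is $\alpha+O(1/B)$, uniformly in $\mu$. □

### A.4 Proof of Theorem 3

*Proof.* Put $\rho=1/(16\alpha)$. Let $D_i$ be the compact set of label distributions compatible, at level $\eta$, with some $p$ having $p_i\ge1-\rho$. These sets are disjoint, since otherwise (3) would give $1-\rho\le2\alpha\rho$. Choosing the set nearest to the empirical distribution shows that $n$ is finite.

On a one-point problem with $p_i\ge1-\rho$, a learner with expected risk at most $\alpha\rho+1/8=3/16$ misses $i$ with probability at most $(3/16)/(1-\rho)\le1/5$. It therefore uses at least $n$ samples.

*Step 1: a norm adapted to the problem.* Let $P$ be the convex hull of the sets $C_i(\eta)$. With the convention $0/0=0$, define

$$\mathcal E=\Big\{\xi:\ \sum_z\xi_z=0,\ \ \sum_z\frac{\xi_z^2}{q_z}\le\frac{\rho}{64n}\text{ for some }q\in P\Big\}.$$

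This set is compact and symmetric. It is convex because $\xi^2/q$ is jointly convex. On vectors with coordinate sum zero, use the norm whose unit ball is

$$\mathcal B=\frac\rho2(P-P)+\eta(\mathcal Q-\mathcal Q)+\frac1{64n}(\Delta_M-\Delta_M)+\mathcal E.$$

The set $P$ contains every $t_i$ and has diameter at most $D:=2/\rho=32\alpha$.

*Step 2: the rows are more than one apart.* Suppose $t_i-t_j\in\mathcal B$ for some $i\ne j$. Put $c=(1-\rho)(1-\eta)$. Each summand of $\mathcal B$ is convex and contains zero, so

$$c(t_i-t_j)=\frac\rho2(h'-h)+(1-\rho)\eta(Q'-Q)+\zeta+\xi.$$

Here $h,h'\in P$, $Q,Q'\in\mathcal Q$, $\|\zeta\|_1\le1/(32n)$, and $\xi\in\mathcal E$ with witness $q\in P$. Define

$$\mu=ct_i+(1-\rho)\eta Q+\frac\rho2(h+q),\qquad\mu'=ct_j+(1-\rho)\eta Q'+\frac\rho2(h'+q).$$

Then $\mu\in D_i$, $\mu'\in D_j$, $\mu-\mu'=\zeta+\xi$, and $\mu+\mu'\ge\rho q$. Splitting the coordinates according to whether $|\zeta_z|\le|\xi_z|$ gives

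$$\sum_z\Big(\sqrt{\mu_z}-\sqrt{\mu'_z}\Big)^2\le\sum_z\frac{(\mu_z-\mu'_z)^2}{\mu_z+\mu'_z}\le\frac4\rho\sum_z\frac{\xi_z^2}{q_z}+2\|\zeta\|_1\le\frac1{8n}.$$

The left side is the squared Hellinger distance. It is subadditive over products and bounds the squared total variation distance. The laws of $n$ labels from $\mu$ and $\mu'$ are therefore within total variation $1/\sqrt8<1/2$. This contradicts the definition of $n$.

*Step 3: the loss.* Apply Lemma 2 of Appx. B to the rows, with $L=256D\Lambda$. Its affine functions on the hyperplane $\sum_z\mu_z=1$ can be written as $\langle u_i,\cdot\rangle$. Fix $i\ne j$ and put $v=u_i-u_j$.

Every $t\in C_i(\eta')$ has $t-t_i\in\eta'(\mathcal Q-\mathcal Q)$, so $\|t-t_i\|\le1/(32\Lambda)$. Hence $\langle v,t\rangle\ge1$.

The function $\langle v,\cdot\rangle$ is $2L$-Lipschitz and vanishes somewhere between $t_i$ and $t_j$. Its absolute value on $P$ is therefore at most $2LD$. Thus (4) holds with $\Gamma=1+2LD=O(\alpha^2\Lambda)$.

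*Step 4: finite samples.* The third summand of $\mathcal B$ gives $|v(z)|\le128Ln$. For $q\in P$, apply the Lipschitz bound to an element of $\mathcal E$ proportional to $(q_z(v(z)-\langle v,q\rangle))_z$. This gives $\operatorname{Var}_q(v)\le256L^2n/\rho$. Hence some $V=O(\alpha^4\Lambda^2n)$ bounds both $\max_z|v(z)|$ and $\mathbb E_q[v^2]$, for all $i\ne j$ and $q\in P$.

Let $g$ minimize $R$ over $\mathcal F$, and put $W_f=\ell_u(Z,f(X))-\ell_u(Z,g(X))$. With $I,J$ as in Appx. A.1, Jensen's inequality gives

$$|W_f|\le V,\qquad\mathbb EW_f^2\le V\,\mathbb P(I\ne J)\le V(R(f)+R(g)).$$

By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$\mathbb EW_f-\widehat{\mathbb E}W_f\le\frac{R(f)+R(g)}2+\frac{3V\ln(|\mathcal F|/\delta)}N,$$

where $\widehat{\mathbb E}$ is the sample mean. For $f=\widehat f$, the sample mean is nonpositive, while (5) gives $\mathbb EW_f\ge R(f)-\Gamma R(g)$. Rearranging proves the theorem. □

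### A.5 Proof of Theorem 4

*Proof. Step 1: the rows.* Take a complete $B$-ary tree of depth $r$, and use its leaves as labels. For a node $w$, let $\nu_w$ be uniform on the leaves below $w$. For each child $w'$ of $w$, divide the segment from $\nu_w$ to $\nu_{w'}$ into $m$ equal parts. The endpoints and division points are the rows $t_i$, one for each class. Their number is

$$K=1+m(B+\dots+B^r)\le2mB^r.$$

*Step 2: the twins.* Define a Markov chain on the classes.

- From an internal node, it moves one step toward a uniformly chosen child.
- From an interior point of a segment, it moves to either neighboring point with probability $1/2$.
- From a leaf, it resets to the root.

Except at a reset, the mean of the next row equals the current row. Descending one level takes $m^2$ steps on average, since this is the time for a simple random walk to reach distance $m$. In stationarity, a step is thus a reset with probability $1/(rm^2+1)$. By symmetry, the leaf at a reset is uniform.

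Let $X=(J,I)$ be a stationary transition from $J$ to $I$. Put $h(X)=I$ and $h'(X)=J$. Let $Y=J$ at a reset and $Y=I$ otherwise, and draw $Z\sim t_Y$.

The two predictions have the same marginal law. The mean-row property gives $\mathbb E[t_Y\mid J=i]=t_i$. We also have $\mathbb E[t_Y\mid I=i]=t_i$, since the leaf rows average to the root row. Thus $h,h'$ are twins, and

$$R(h)=\frac1{rm^2+1},\qquad R(h')=\frac{rm^2}{rm^2+1}.$$

*Step 3: an invertible complementary matrix.* Using a permutation of the leaves without fixed points, identify each label with the class of a different leaf. Add zero columns for all other classes. This gives a square matrix $T^0$ with zero diagonal.

Let $\overline T$ be the uniform complementary matrix, whose off-diagonal entries are $1/(K-1)$. Put $\widehat T=(1-\delta)T^0+\delta\overline T$. Its determinant is a polynomial in $\delta$ that is nonzero at $\delta=1$. Choose $\delta\in(0,\eta']$ for which $\widehat T$ is invertible.

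Let the labeler name the true class with probability $\delta/(K-1+\delta)\le\eta'$, and follow $\widehat T$ otherwise. Row $i$ of the actual matrix is then $ct_i+c'\mathbf 1$, with $c,c'$ independent of $i$. The twins remain twins, so $\alpha_{\rm loss}(\eta')\ge rm^2$.

Contamination of $\widehat T$ at level $\eta$ is contained in contamination of $T^0$ at level $2\eta$. It therefore suffices to construct decoders for the latter model.

*Step 4: part (i).* For $B=2$, each non-leaf row belongs to a unique node $w$, with children $w',w''$, and has the form

$$(1-s)\nu_{w'}+s\nu_{w''},\qquad s\in\Big\{\frac1{2m},\dots,1-\frac1{2m}\Big\}.$$

A leaf row belongs to its leaf. Distinct rows of the same node are at total variation distance at least $1/(2m)$, and distinct leaf rows are at distance one. For any other pair, let $w$ be the node of smaller depth, breaking ties arbitrarily. The other row vanishes on one child subtree of $w$, so the distance is again at least $1/(2m)$.

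Decode to the nearest row. If $1-p_i<1/(8m)$, the distance from $\mu$ to $t_i$ is at most $1-p_i+2\eta<1/(4m)$, so the output is $i$. If no class has this property, the optimal risk is at least $1/(8m)$. Thus $\alpha^*(\eta)\le8m$.

*Step 5: part (ii).* Let $m=1$, fix $\alpha>3/2$, and put $\beta=\alpha-1$. Distinct rows satisfy $\sum_z\min\{t_i(z),t_j(z)\}\le1/B$.

For a given $\mu$, let $\overline p_i$ be the largest compatible value of $p_i$. Then $\mu\ge(1-2\eta)\overline p_it_i$ for each $i$. The maximum of nonnegative numbers is at least their sum minus their pairwise minima. Hence any four or fewer of the $\overline p_i$ sum to at most

$$s:=\frac{1+6/B}{1-2\eta}.$$

For large $B$, we have $s\le\min\{9/7,\ 4\beta/(1+2\beta)\}$, because $\beta>1/2$.

Put $q_i=(\alpha-\beta/\overline p_i)_+$, with $q_i=0$ if $\overline p_i=0$. A positive $q_i$ requires $\overline p_i>1/3$, so the number $k$ of positive entries is at most three. If $k\le1$, their sum is at most one. For $k=2,3$, the Cauchy–Schwarz inequality and the bound on $s$ give

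$$\sum_iq_i\le k\alpha-\beta k^2/s\le1.$$

Increase $q$ to a probability vector. For every compatible $p$ and every $i$, we have $\langle q,p\rangle\ge q_ip_i\ge\alpha p_i-\beta$. This is (2). □

## Appendix B: Joint Separation in a Normed Space

**Lemma 2.** *Let $t_1,\dots,t_K$ be distinct points of a finite-dimensional normed space, with $d_{ij}:=\|t_i-t_j\|\le D$. Put $\Lambda=\ln(2K)$. There are affine functions $u_1,\dots,u_K$, each with Lipschitz constant at most $L=256D\Lambda$, such that*

$$u_i(t)-u_j(t)\ge d_{ij}^2\qquad\text{whenever }\|t-t_i\|\le\frac{d_{ij}}{32\Lambda}.$$

*Proof. Step 1: the dual problem.* Put $\varepsilon=1/(32\Lambda)$. For $i\ne j$, consider weights $\lambda_{ij}\ge0$ and vectors $F_{ij}$ with

$$\sum_{i,j}\lambda_{ij}d_{ij}^2=1,\qquad\|F_{ij}\|\le\varepsilon d_{ij}.$$

The variables $(\lambda_{ij},\lambda_{ij}F_{ij})$ range over a compact convex set. The payoff

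$$\sum_{i,j}\lambda_{ij}\,(u_i-u_j)(t_i+F_{ij})$$

is bilinear in these variables and $u$. We show that its supremum over $L$-Lipschitz affine functions is always at least two. Minimax then gives $u$ whose payoff is always at least one, and weights supported on a single pair give the lemma.

The constant terms of the $u_i$ make the supremum infinite unless

$$\sum_j\lambda_{ij}=\sum_j\lambda_{ji}\qquad\text{for all }i. \tag{B·1}$$

Under (B·1), the supremum equals $L\sum_i\|G_i\|$, where

$$G_i=\sum_j\lambda_{ji}(t_i-t_j)+\Phi_i,\qquad\Phi_i=\sum_j(\lambda_{ij}F_{ij}-\lambda_{ji}F_{ji}).$$

We must prove $\sum_i\|G_i\|\ge1/(128D\Lambda)$. By continuity, assume $\lambda_{ij}>0$ for all $i\ne j$.

*Step 2: an entropy estimate.* Define a probability vector and two Markov generators by

$$\pi_i=\frac14\sum_j(\lambda_{ij}+\lambda_{ji})d_{ij}^2+\frac1{2K},$$

$$(Ah)_i=\frac1{\pi_i}\sum_j\lambda_{ji}(h_j-h_i),\qquad(A^*h)_i=\frac1{\pi_i}\sum_j\lambda_{ij}(h_j-h_i).$$

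By (B·1), they preserve $\pi$ and are adjoint in $L^2(\pi)$. For scalar-valued or vector-valued $h$, define the seminorm

$$\mathcal N(h)=\sum_{i,j}\lambda_{ij}d_{ij}\|h_i-h_j\|.$$

Note that $\mathcal N(t)=1$. If $h\ge0$ and $\sum_i\pi_ih_i=1$, then $\sum\lambda_{ij}d_{ij}^2(\sqrt{h_i}+\sqrt{h_j})^2\le8$. Cauchy–Schwarz therefore gives

$$\mathcal N(h)^2\le8\sum_{i,j}\lambda_{ij}\big(\sqrt{h_i}-\sqrt{h_j}\big)^2.$$

Let such a density evolve by $dh/ds=Ah$. It is positive for $s>0$. Using (B·1) and $\ln x\le2(\sqrt x-1)$,

$$\frac d{ds}\sum_i\pi_ih_i\ln h_i=\sum_{i,j}\lambda_{ji}h_j\ln\frac{h_i}{h_j}\le-\sum_{i,j}\lambda_{ji}\big(\sqrt{h_i}-\sqrt{h_j}\big)^2.$$

The same bound holds for $A^*$.

Put $p_s(i,k)=(e^{sA})_{ik}/\pi_k$. The densities $p_s(\cdot,k)$ and $p_s(k,\cdot)$ evolve under $A$ and $A^*$, respectively. Their entropies start at $\ln(1/\pi_k)\le\Lambda$ and remain nonnegative. Thus $a_k(s):=\mathcal N(p_s(\cdot,k))$ and $b_k(s):=\mathcal N(p_s(k,\cdot))$ satisfy

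$$\int_0^\infty a_k(s)^2\,ds\le8\Lambda,\qquad\int_0^\infty b_k(s)^2\,ds\le8\Lambda. \tag{B·2}$$

*Step 3: decomposing the points.* Since $-\pi_i(At)_i=G_i-\Phi_i$, for every $\tau\ge0$,

$$t=e^{\tau A}t+\int_0^\tau\sum_kp_s(\cdot,k)G_k\,ds-\int_0^\tau\sum_kp_s(\cdot,k)\Phi_k\,ds. \tag{B·3}$$

We bound the seminorm of each term.

By (B·2) and Jensen's inequality, some $\tau\le128\Lambda D^2$ has $\sum_k\pi_ka_k(\tau)\le1/(4D)$. Subtracting the constant $t_1$ does not affect $\mathcal N$, so

$$\mathcal N(e^{\tau A}t)\le\sum_k\pi_ka_k(\tau)\|t_k-t_1\|\le\frac14.$$

By (B·2), the second term has seminorm at most

$$\sqrt{8\Lambda\tau}\sum_k\|G_k\|\le32D\Lambda\sum_k\|G_k\|.$$

For the third term, observe that every scalar function $h$ satisfies

$$\Big\|\sum_lh_l\Phi_l\Big\|=\Big\|\sum_{i,j}\lambda_{ij}(h_i-h_j)F_{ij}\Big\|\le\varepsilon\,\mathcal N(h).$$

Insert the semigroup identity $p_s(i,l)=\sum_k\pi_kp_{s/2}(i,k)p_{s/2}(k,l)$. The seminorm of the third term is then at most

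$$\varepsilon\sum_k\pi_k\int_0^\infty a_k(s/2)\,b_k(s/2)\,ds\le16\varepsilon\Lambda=\frac12.$$

Applying $\mathcal N$ to (B·3) gives

$$1\le\frac14+32D\Lambda\sum_k\|G_k\|+\frac12,$$

which is the required bound. □
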